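\documentclass[prl,aps,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,times}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ny}{\mathcal N}
\newcommand{\dsc}{\,\mathrm{sc}(d\tau)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimal loop gain for excitation-inhibition rhythms in the Kuramoto model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the excitation-inhibition Kuramoto model of Montbri\'o and Paz\'o, incoherence can lose stability only if the cross-coupling $K$ reaches $2(\gamma+D)$, where $\gamma$ is the half-width of the Lorentzian frequency distribution and $D$ the noise strength. We determine how far this bound extends. For infinite populations with even frequency distributions (with integrable Fourier transform if $D=0$), we find the optimal bound valid for all self-couplings and detunings, and prove that below it every square-integrable initial state relaxes to incoherence. For tails lighter than Lorentzian the bound is $2D$, regardless of the width. For noiseless Gaussian populations of unit variance with symmetric couplings, we obtain the exact threshold at the most favorable detuning. It decays as $\sqrt{\pi/8}\,S^2e^{-1-S^2/8}$ at large self-coupling $S$. For positive rational densities of finite variance and $D=0$, we construct stable rhythms of any amplitude $0<R<1$ in which $K\to0$ as $S\to\infty$, at the optimal rate.
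\end{abstract}

\maketitle

A basic lesson of the Kuramoto model (KM) is that a collective rhythm requires the coupling to overcome disorder, whether this comes from noise or from the spread of the natural frequencies~\cite{Kur84,SM91}. Montbri\'o and Paz\'o~\cite{MP18} found a counterpart for rhythms produced by the feedback between excitatory (E) and inhibitory (I) neurons. In their two-population model, the EI-KM, incoherence has a stability boundary only if
\begin{equation}
K\ge 2(\gamma+D).
\label{MP}
\end{equation}
Here $K$ is the cross-coupling, $\gamma$ the half-width of a Lorentzian frequency distribution, and $D$ the noise strength. The self-couplings do not appear, and the two sources of disorder count equally.

Equation~\eqref{MP} is a linear result for a model with subcritical transitions, so it does not by itself exclude rhythms at smaller $K$. It also relies on the Lorentzian, which is known to be atypical in related problems~\cite{LCT10,OW12}. In this Letter we find the weakest loop that can destabilize incoherence for a general even distribution, and prove that weaker loops lead to incoherence even from large perturbations. If the tails are lighter than Lorentzian, heterogeneity drops out of the bound. We then construct stable rhythms of large amplitude sustained by arbitrarily weak loops.

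The closest rigorous work is that of Dietert~\cite{Die16}. For one noiseless population with sine coupling he proved global stability when $K<2/\int_0^\infty|\hat g|$, where $\hat g$ is the Fourier transform of the frequency distribution. We use his cancellation between neighboring Fourier modes. Since our self-couplings are arbitrarily large, we replace his weighted norm by a storage function, as in the theory of dissipative systems and the circle criterion~\cite{Wil72,Kha02}. The linear mechanism that lowers the threshold is known in optics as cavity protection: strong coupling moves a collective mode into the tail of the frequency distribution, where it is hardly damped~\cite{HSI96,DPF+11,KWM11}. For \emph{identical} oscillators, rhythms that do not entrain the individual units are well known~\cite{WS93,RP07}, and were recently found in a bipartite EI network~\cite{PPM26}. Our concern is the least loop gain that sustains a rhythm against a fixed heterogeneity.

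\paragraph{The EI-KM with general heterogeneity:}
In the thermodynamic limit, and for Dirac pulses, an oscillator of population $\sigma\in\{E,I\}$ obeys~\cite{MP18}
\begin{subequations}\label{model}
\begin{align}
\dot\theta&=\tilde\omega_\sigma+\omega+\xi+2\im(H_\sigma e^{-i\theta}),\\
H_\sigma&=-\tfrac i2(K_{\sigma E}Z_E-K_{\sigma I}Z_I).
\end{align}
\end{subequations}
The order parameters are $Z_\sigma=R_\sigma e^{i\Psi_\sigma}$, and $\Phi=\Psi_E-\Psi_I$. We take $K_{EI},K_{IE}>0$ and $K_{EE},K_{II}\ge0$. The central frequencies $\bar\omega_\sigma$ enter through $\tilde\omega_\sigma=\bar\omega_\sigma+K_{\sigma E}-K_{\sigma I}$, and $\Delta\omega=\bar\omega_E-\bar\omega_I$ is the detuning. The white noise $\xi$ has strength $D_\sigma\ge0$, and $\omega$ has an even distribution $g_\sigma$. Brackets denote averages over $g_\sigma$, and $\|\cdot\|$ is the norm of $L^2(g_\sigma)$. We omit $\sigma$ when discussing one population.

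The moments $v_l(\omega,t)=\int e^{il\theta}f(\theta|\omega,t)\,d\theta$ of the phase density satisfy $v_0=1$ and
\begin{equation}
\dot v_l=[il(\tilde\omega+\omega)-l^2D]v_l+l(Hv_{l-1}-H^*v_{l+1}).
\label{modes}
\end{equation}
Put $Z^{(l)}=\langle v_l\rangle$, so that $Z=Z^{(1)}$. If the initial density is square integrable, $\langle\int f^2d\theta\rangle<\infty$, then
\[
\mathcal E=\sum_{l\ge1}\|v_l(0)\|^2/l
\]
is finite. We call incoherence \emph{globally stable} if there is a constant $C$ such that all these initial states satisfy
\begin{equation}
\sum_\sigma\sum_{l\ge1}\int_0^\infty|Z_\sigma^{(l)}|^2dt\le C(\mathcal E_E+\mathcal E_I).
\label{global}
\end{equation}
Each $Z_\sigma^{(l)}(t)$ is uniformly continuous, being the uniform limit of the Lipschitz contributions of $|\omega|\le M$. Thus Eq.~\eqref{global} implies $Z_\sigma^{(l)}\to0$, and both phase distributions converge weakly to the uniform one.

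Throughout we assume that $k(t)=e^{-Dt}\langle e^{i\omega t}\rangle$ is integrable on $(0,\infty)$. This holds for every $g$ if $D>0$, and for Gaussian and rational densities if $D=0$. The linear response of a population is
\begin{equation}
\chi(\lambda)=\int_0^\infty e^{-\lambda t}k(t)\,dt=\Big\langle\frac1{\lambda+D-i\omega}\Big\rangle .
\end{equation}
It is continuous for $\re\lambda\ge0$ and vanishes at infinity. We define
\begin{equation}
\Ny=\{\chi(\lambda):\re\lambda>0\},\qquad
\Gamma=\inf_{m\in\Ny}\re\frac1m .
\end{equation}
The Nyquist set $\Ny$ is bounded and symmetric under conjugation. The Cauchy-Schwarz inequality gives
\begin{equation}
\re[1/\chi(\lambda)]\ge\re\lambda+D\qquad(\re\lambda>0),
\label{CS}
\end{equation}
strictly unless $g$ is a point mass. Hence $\Gamma\ge D$. For the Lorentzian, $1/\chi=\lambda+\gamma+D$ and $\Gamma=\gamma+D$.

Linearizing Eq.~\eqref{modes}, we see that incoherence has a mode growing like $e^{\lambda t}$, $\lambda>0$, whenever
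\begin{equation}
(w_E+iK_{EE})(w_I-iK_{II})=K_{EI}K_{IE},
\label{disp}
\end{equation}
where $w_\sigma=2/\chi_\sigma(\lambda-i\tilde\omega_\sigma)$.

\paragraph{Lower bound on the loop gain:}
Our main tool turns any disk or half-plane containing $\Ny$ into a constraint on the fully nonlinear response. Call a form
\[
s(H,Z)=\alpha|H|^2+2\re(\beta H^*Z)-\kappa|Z|^2
\]
\emph{admissible} if $\kappa\ge0$ and $s(1,m)\ge0$ for all $m\in\Ny$.

\begin{lemma}\label{transfer}
Let $s$ be admissible and $\eta>0$. There are $c,C>0$ such that, for every continuous field $H(t)$, every square-integrable initial density and every $T>0$,
\[
\int_0^T\![s(H,Z)+\eta|H|^2]\,dt\ge c\sum_{l\ge1}\int_0^T\!|Z^{(l)}|^2dt-C\mathcal E .
\]
\end{lemma}

The proof is in the Supplemental Material, Section~I. Suppose now that $s_E$ and $s_I$ are admissible and that $s_E(H_E,Z_E)+s_I(H_I,Z_I)$ is negative definite in $(Z_E,Z_I)$. The fields are linear in the order parameters, so this remains true after adding $\eta(|H_E|^2+|H_I|^2)$ with $\eta$ small. Lemma~\ref{transfer} then gives Eq.~\eqref{global}. To prove global stability it therefore suffices to find such a pair of forms.

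\begin{theorem}\label{loop}
(a) Incoherence is globally stable for all self-couplings and all central frequencies if
\begin{equation}
K_{EI}K_{IE}<4\Gamma_E\Gamma_I .
\label{bound}
\end{equation}
(b) If $K_{EI}K_{IE}>4\Gamma_E\Gamma_I$, it is linearly unstable for some $K_{EE},K_{II}\ge0$ and some central frequencies.

(c) If $\liminf_{X\to\infty}X\,g(|\omega|>X)=0$, in particular if $\langle|\omega|\rangle<\infty$, then $\Gamma=D$.
\end{theorem}

For (a), the form $2\re(H^*Z)-2\Gamma|Z|^2$ is admissible by the definition of $\Gamma$. The self-couplings do not contribute to it:
\begin{align*}
2\re(H_E^*Z_E)&=K_{EI}R_ER_I\sin\Phi,\\
2\re(H_I^*Z_I)&=K_{IE}R_ER_I\sin\Phi .
\end{align*}
Dividing the two forms by $K_{EI}$ and $K_{IE}$, respectively, and adding them gives
\[
2R_ER_I\sin\Phi-2\Gamma_ER_E^2/K_{EI}-2\Gamma_IR_I^2/K_{IE},
\]
which is negative definite under Eq.~\eqref{bound}.

For (b), note that $\Gamma$ is also the infimum of $\re(1/\chi)$ over the points of the imaginary axis where $\chi\ne0$. Indeed, the sets $\{\re m\ge a|m|^2\}$, $a\ge0$, are closed and convex, and each value of $\chi$ is a Poisson average of boundary values. We can thus choose $\tilde\omega_\sigma$ and a small $\lambda>0$ with $\re w_E\,\re w_I<K_{EI}K_{IE}$. By Eq.~\eqref{CS}, increasing $\lambda$ leads to equality. Reversing the sign of $\tilde\omega_\sigma$ conjugates $w_\sigma$, so we may assume $\im w_E\le0\le\im w_I$. Then $K_{EE}=-\im w_E$ and $K_{II}=\im w_I$ solve Eq.~\eqref{disp}. Part (c) is proved in the Supplemental Material, Section~II.A.

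For Lorentzian populations, Theorem~\ref{loop} makes Eq.~\eqref{MP} necessary for any persistent rhythm that develops from a square-integrable state, with heterogeneity and noise both present. For populations with finite mean, the optimal condition is instead $K_{EI}K_{IE}\ge4D_ED_I$.

\paragraph{Threshold at a given self-coupling:}
We next ask how much self-coupling a weak loop requires. From now on the populations share $g$ and $D$ and, as in Ref.~\cite{MP18},
\begin{equation}
K_{EI}=K_{IE}=K,\qquad K_{EE}=K_{II}=S .
\label{sym}
\end{equation}
(The ratio $\epsilon$ of that work is $S/K$.) With $\operatorname{conv}$ denoting the convex hull, let
\[
K_+(S)=\inf_{m\in\Ny}\Big|\frac2m+iS\Big|,\quad
K_-(S)=\inf_{m\in\operatorname{conv}\Ny}\Big|\frac2m+iS\Big| .
\]
When the two agree we write $K_c(S)$.

\begin{theorem}\label{fixedS}
Assume Eq.~\eqref{sym}.

(a) If $K<K_-(S)$, or if $S\le K<K_+(S)$, incoherence is globally stable for every detuning.

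(b) If $K>K_+(S)$, incoherence is linearly unstable for some detuning, and for some detuning there is a uniformly rotating state with $R_E=R_I>0$.

(c) For Gaussian $g$, $K_-=K_+$ for all $S,D\ge0$. For unit variance and $D=0$,
\begin{equation}
K_c(S)\sim\sqrt{\pi/8}\;S^2e^{-1-S^2/8}\qquad(S\to\infty).
\label{gauss}
\end{equation}
(d) If $D=0$ and $g$ is a strictly positive rational density of finite variance, then $K_-=K_+$ for large $S$, and
\begin{equation}
K_c(S)\sim\tfrac\pi2S^2g(S/2)\qquad(S\to\infty).
\label{rat}
\end{equation}
\end{theorem}

For (a), take $K'$ slightly larger than $K$ and set
\[
q(H,Z)=|2H+iSZ|^2-K'^2|Z|^2 .
\]
Equations~\eqref{model} give
\[
q(H_E,Z_E)+q(H_I^*,Z_I^*)=-(K'^2-K^2)(R_E^2+R_I^2).
\]
Conjugating both arguments preserves admissibility, so it is enough to find an admissible $s\le q$. If $K'\ge S$ we take $s=q$, which needs only $K'<K_+$. If $K'<S$, completing the square gives
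\[
q=(S^2-K'^2)\big(|Z-m_0H|^2-r_0^2|H|^2\big)
\]
for some $m_0\in\mathbb C$ and $r_0>0$. Since $K'<K_-$, the open disk $|m-m_0|<r_0$ misses $\operatorname{conv}\Ny$. The two are therefore separated by the tangent to the disk at some point $m_1$. The form
\[
s=q-(S^2-K'^2)|Z-m_1H|^2
\]
has $\kappa=0$, and $s(1,m)\ge0$ precisely on the side of this tangent away from the disk. It is thus admissible.

For (b), choose $\lambda>0$ and real $x$ with $|2/\chi(\lambda-ix)+iS|<K$, and increase $\lambda$ until equality holds. This solves Eq.~\eqref{disp} with $\tilde\omega_E=-\tilde\omega_I=x$. The rotating state is constructed in the Supplemental Material, Section~III.A, and (c) and (d) are proved in Sections~II.B and II.C.

For comparison, the Lorentzian has $K_c(S)=2(\gamma+D)$ for every $S$. The noiseless Gaussian of unit variance has $K_c(0)=\sqrt{8/\pi}\approx1.6$, while the right side of Eq.~\eqref{gauss} is about $0.005$ at $S=8$.

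\paragraph{Stable rhythms with a vanishing loop:}
So far, a weak loop might sustain only rhythms that are faint or unstable. Our last result shows otherwise. For $D=0$ and rational $g$, the Ott-Antonsen (OA) ansatz $v_l=z^l$ reduces Eqs.~\eqref{model} to finitely many ordinary differential equations~\cite{OA08}. Let $\mathrm{sc}(d\tau)=\frac2\pi\sqrt{1-\tau^2}\,d\tau$ be the semicircle law on $[-1,1]$, and
\begin{equation}
M_n(R)=\int(1+R^2+2R\tau)^{-2n}\dsc .
\end{equation}

\begin{theorem}\label{stable}
Assume Eq.~\eqref{sym} and $D=0$. Let $g$ be an even, strictly positive rational density with $g(\omega)\sim c_g\omega^{-2n}$, $n\ge2$. Fix $R\in(0,1)$ and $\Phi_0\in(0,\pi/2)$. For all large $S$ there are $K$ and $\Delta\omega$, continuous in $S$, with
\begin{equation}
\frac{K}{K_c(S)}\to\frac{M_n(R)}{\sin\Phi_0},\qquad
\frac{\Delta\omega}{S}\to R^2-1
\label{cost}
\end{equation}
as $S\to\infty$, for which the following hold.

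(a) There is a uniformly rotating state with $(R_E,R_I,\Phi)=(R,R,\Phi_0)$. Its fraction of locked oscillators is $O(S^{1-2n})$.

(b) This state is exponentially stable, modulo rotation, in the OA equations.

(c) For every tolerance there is a nonempty $L^1$-open set of initial densities, not restricted to the OA manifold, for which $(R_E,R_I,\Phi)$ stays within that tolerance of $(R,R,\Phi_0)$ for all $t\ge0$.
\end{theorem}

The proof is in the Supplemental Material, Section~III. Since $K_c(S)\to0$, every sufficiently small $K>0$ sustains a stable rhythm of the prescribed amplitude, with $g$ held fixed. By Theorem~\ref{fixedS}(a) the rate $K\propto S^{2-2n}$ cannot be improved. As $M_n(0)=1$, taking $R$ small and $\Phi_0$ near $\pi/2$ brings stable rhythms arbitrarily close, in ratio, to the lower bound itself. For instance, the unimodal density $g=\frac2\pi(1+\omega^2)^{-2}$ has
\[
K_c\sim\frac{16}{S^2},\qquad K\sim\frac{16\,(1+R^2)}{S^2(1-R^2)^5\sin\Phi_0}.
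\]

\paragraph{Conclusions:}
For the infinite EI-KM with even frequency distributions and integrable kernel $k$, we have shown the following.
(i)~The optimal bound on the loop gain, uniform in self-couplings and detuning, is $K_{EI}K_{IE}=4\Gamma_E\Gamma_I$. Below it incoherence is globally stable.
(ii)~For Lorentzian frequencies this is Eq.~\eqref{MP}, now valid for the nonlinear dynamics.
(iii)~For lighter tails only the noise enters the bound.
(iv)~For Gaussian frequencies and symmetric couplings, the threshold at the best detuning is exact at each self-coupling. Without noise it is exponentially small in $S^2$.
(v)~For positive rational densities of finite variance and no noise, arbitrarily weak loops sustain stable rhythms of any amplitude below one. Excitation precedes inhibition in them, although almost no oscillator is locked.

We have not proved the stability of the rotating states in the Gaussian case. For general $g$ and $K<S$, the range $K_-\le K\le K_+$ also remains open.

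\onecolumngrid
\bigskip
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section*{I. Proof of Lemma~\ref{transfer}}

The form $s$ is invariant under a common rotation of its arguments, so we may take $\tilde\omega=0$. Put $c=\eta/(2\sup|\chi|^2)$ and $s_\eta=s+\eta|H|^2-c|Z|^2$. Then $s_\eta(1,\chi(ix))\ge\eta/2$ for all real $x$, and $s_\eta(0,Z)\le-c|Z|^2$.

\subsection*{A. A storage function for the linear system}

Let $A$ be multiplication by $i\omega-D$ on $L^2(g)$. Consider $\dot v=Av+u(t)\mathbf 1$, with scalar input $u\in L^2(0,\infty)$ and initial state $v$. The output $\langle v(t)\rangle$ equals $\mathcal Ov+k*u$, where $(\mathcal Ov)(t)=\langle e^{tA}v\rangle$. The map $\mathcal O:L^2(g)\to L^2(0,\infty)$ is bounded. This is clear for $D>0$. For $D=0$, integrability of $k$ gives $g$ a bounded density, and Plancherel's theorem yields $\int|\mathcal Ov|^2dt\le2\pi(\sup g)\|v\|^2$. Hence
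\[
\mathcal J(v,u)=-\int_0^\infty s_\eta(u,\mathcal Ov+k*u)\,dt
\]
is a bounded Hermitian form in $(v,u)$. By Plancherel's theorem again, $\mathcal J(0,u)\le-\frac\eta2\int|u|^2dt$. The maximum
\[
V(v)=\max_u\mathcal J(v,u)
\]
is therefore attained at an input that depends linearly and boundedly on $v$. So $V$ is a bounded Hermitian form, and $V(v)\ge\mathcal J(v,0)\ge0$. We write $V(\cdot,\cdot)$ for its polarization, antilinear in the first argument.

Apply a constant input $u\in\mathbb C$ up to time $t$, and the optimal input for $v(t)$ afterwards. This gives $V(v(t))-V(v)\le\int_0^ts_\eta(u,\langle v(t')\rangle)\,dt'$. Dividing by $t$ and letting $t\to0$,
\begin{equation}
2\re V(v,Av+u\mathbf 1)\le s_\eta(u,\langle v\rangle)\qquad(v\in\operatorname{dom}A,\ u\in\mathbb C).
\label{KYP}
\end{equation}

\subsection*{B. Summation over the Fourier modes}

Equation~\eqref{modes} reads
\[
\dot v_l/l=Av_l-(l-1)Dv_l+Hv_{l-1}-H^*v_{l+1}.
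\]
Let $F_l=2\re V(v_{l+1},Hv_l)=2\re V(v_l,H^*v_{l+1})$. We use Eq.~\eqref{KYP} with $u=H$ for $l=1$, and with $u=0$ for $l\ge2$. Since $V\ge0$,
\[
\frac d{dt}V(v_1)\le s_\eta(H,Z)-F_1,\qquad
\frac1l\frac d{dt}V(v_l)\le-c|Z^{(l)}|^2+F_{l-1}-F_l\quad(l\ge2).
\]
These inequalities hold in time-integrated form even if $v_l\notin\operatorname{dom}A$. To see this, do the calculation for $\mathbf 1_{|\omega|\le M}v_l$ and let $M\to\infty$. No term of the result contains $A$, and the only extra term, for $l=1$, is $O(\|\mathbf 1_{|\omega|>M}\|)$.

In the sum over $l\le L$ the fluxes cancel, as in Ref.~\cite{Die16}, except for $-F_L$. At each time the phase has a density for almost every $\omega$, so $v_L\to0$ pointwise by the Riemann-Lebesgue lemma. As $|v_L|\le1$, dominated convergence gives $\int_0^TF_L\,dt\to0$. Discarding the nonnegative terms $V(v_l(T))/l$, we obtain
\[
-\|V\|\,\mathcal E\le\int_0^Ts_\eta(H,Z)\,dt-c\sum_{l\ge2}\int_0^T|Z^{(l)}|^2dt,
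\]
which is the lemma.

\section*{II. Evaluation of the thresholds}

\subsection*{A. Light tails: Theorem~\ref{loop}(c)}

Fix $a>D$ and take $\lambda=a-D-ix$. Write $r=[a-i(x+\omega)]^{-1}$, $r_x=(a-ix)^{-1}$ and $Q(x)=\langle\omega^2|r|^2\rangle$. Then $\chi=\langle r\rangle$, $\re\chi=a\langle|r|^2\rangle$ and $\langle|r-r_x|^2\rangle=Q|r_x|^2$. If $Q<1$, it follows that
\[
\re\frac1\chi=a+a\,\frac{\langle|r-\chi|^2\rangle}{|\chi|^2}\le a+\frac{aQ}{(1-\sqrt Q)^2}.
\]
The mean of $\omega^2|r|^2$ over $x\in[X,2X]$ is at most $4\omega^2/X^2$ for $|\omega|\le X/2$, at most $16\pi X/a$ for $X/2<|\omega|\le4X$, and at most $4$ for $|\omega|>4X$. Therefore
\[
\inf_xQ\le\big\langle\min(4\omega^2/X^2,1)\big\rangle+(4+16\pi X/a)\,g(|\omega|>X/2).
\]
By hypothesis the right side tends to zero along a sequence $X\to\infty$. Thus $\Gamma\le a$ for every $a>D$, and $\Gamma=D$.

\subsection*{B. Convexity of the Gaussian Nyquist set}

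By scaling take unit variance. Then $\chi(\lambda)=I_0(\lambda+D)$, where $I_j(z)=\int_0^\infty t^je^{-zt-t^2/2}dt$. Integration by parts gives
\[
I_1=1-zI_0,\qquad I_2=I_0-zI_1,\qquad I_j=j!\,z^{-j-1}[1+O(z^{-2})],
\]
the last uniformly as $z\to\infty$ with $\re z\ge0$. On the imaginary axis these identities give $\re(I_2I_1^*)=\re(I_0I_1^*)=\re I_0>0$, because $\re I_0(ix)=\pi g(x)$. For $\re z>0$ we have $I_1\ne0$, since $1/I_0=z$ would contradict the strict form of Eq.~\eqref{CS}. Hence $I_2/I_1$ is analytic on the closed half-plane and vanishes at infinity. By the minimum principle its real part is positive there. So, for every $D\ge0$, we have $\chi'\ne0$ and $\re(\chi''/\chi')<0$ on $\re\lambda\ge0$.

An analytic function $\phi$ on the unit disk with $\phi'\ne0$ and $\re(1+\zeta\phi''/\phi')>0$ has a convex image~\cite{Dur83}. For $\phi(\zeta)=\chi(\lambda)$ with $\lambda=(1+\zeta)/(1-\zeta)$,
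\[
1+\zeta\phi''/\phi'=\lambda+\tfrac12(\lambda^2-1)\chi''/\chi' .
\]
This function is bounded, by the expansion of $I_j$, and has positive real part for imaginary $\lambda$. Its real part is therefore positive throughout. Thus $\Ny$ is convex and $K_-=K_+$.

\subsection*{C. Large self-coupling}

For any $g$ and $D$, put $w(x)=2/\chi(-ix)$ wherever $\chi(-ix)\ne0$. Then
\begin{equation}
K_+(S)=\inf_{x\in\mathbb R}|w(x)+iS| .
\label{bdry}
\end{equation}
If $2+iS\chi$ vanishes on the axis, both sides are zero. Otherwise this is the maximum principle for $\chi/(2+iS\chi)$.

Now let $D=0$ and let $g$ be Gaussian or as in Theorem~\ref{fixedS}(d). We have $\re\chi(-ix)=\pi g(x)>0$, so $w$ is bounded on compact sets. For large $|x|$, $\im\chi(-ix)=x^{-1}+\langle\omega^2\rangle x^{-3}+O(x^{-5})$, and hence
\[
\re w=2\pi x^2g(x)[1+O(x^{-2})]=O(x^{-2}),\qquad
-\im w=2x-2\langle\omega^2\rangle/x+O(x^{-3}).
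\]
For large $S$ there is a point where $\im w=-S$, and there $|w+iS|=\re w=O(S^{-2})$. Every $x$ that does at least as well satisfies $x=S/2+2\langle\omega^2\rangle/S+O(S^{-2})$. On this range $\re w$ is constant up to a factor $1+o(1)$. Therefore
\[
K_+(S)\sim\tfrac\pi2S^2\,g\big(S/2+2\langle\omega^2\rangle/S\big),
\]
which gives the right sides of Eqs.~\eqref{gauss} and \eqref{rat}.

It remains to prove $K_-=K_+$ for rational $g\sim c_g\omega^{-2n}$ and large $S$. The function $\chi(-ix)$ is analytic in $1/x$. For large $|x|$ it traces a graph $\re m=\varphi(\im m)$ through the origin, with $\varphi$ analytic and $\varphi(v)\sim\pi c_gv^{2n}$. This graph is convex near the origin. The rest of the curve is a compact subset of $\re m>0$. Consequently the tangent at any point close enough to the origin leaves the whole curve, and hence $\operatorname{conv}\Ny$, on its right.

For large $S$ we have $0<K_+<S$, and the minimum in Eq.~\eqref{bdry} is attained at such a point $m_1$. The open disk $\{|2+iSm|<K_+|m|\}$ misses $\Ny$ and has $m_1$ on its boundary. Since $\chi'\ne0$ there, $\Ny$ contains all points near $m_1$ to the right of the curve. The disk must thus touch the curve from the left. The tangent at $m_1$ separates it from $\operatorname{conv}\Ny$, so $K_-=K_+$.

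\section*{III. Rotating states and their stability}

\subsection*{A. Response to a constant field}

Consider one population with $\tilde\omega=x$ in a constant field $H\ne0$. For $D=0$, a stationary state is $v_l=z_{\rm st}^l$, where $z_{\rm st}$ solves $H+i(x+\omega)z-H^*z^2=0$. For $\im\omega>0$ exactly one root lies in the unit disk. It is given by the Stieltjes transform of the semicircle law,
\[
z_{\rm st}(\omega)=iH\int\frac{\mathrm{sc}(d\tau)}{x+\omega+2|H|\tau}.
\]
Its boundary values describe the usual partially locked state, in which the oscillators with $|x+\omega|\le2|H|$ are locked. Averaging $z_{\rm st}(\omega+i0)$ over $g$ gives the response
\begin{equation}
m(x,|H|)\equiv Z/H=\int\chi\big({-i}(x+2|H|\tau)\big)\dsc .
\label{semi}
\end{equation}
For $D>0$ we use the unique stationary density. Equation~\eqref{modes} gives $v_1=(H-H^*v_2)/[D-i(x+\omega)]$ and $|v_2|\le\min(1,|H|/D)$. In both cases $m=Z/H$ is continuous in $x$, tends to $\chi(-ix)$ as $H\to0$, and tends to zero as $|x|\to\infty$. It is conjugated when $x$ changes sign.

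We can now finish the proof of Theorem~\ref{fixedS}(b). If $K>K_+$, Eq.~\eqref{bdry} shows that for small $H$ the quantity $|2+iSm|-K|m|$ is negative at some $x$. It is positive for large $x$, so it vanishes somewhere, necessarily with $m\ne0$. At that $x$ set
\[
\tilde\omega_E=-\tilde\omega_I=x,\qquad Z_E=mH,\qquad Z_I=(2/m+iS)Z_E/(iK).
\]
Then $|Z_I|=|Z_E|$, and Eqs.~\eqref{model} give $H_E=H$ and $H_I=Z_I/m^*$. In particular $|H_I|=|H|$, so the state is self-consistent. A common shift of the central frequencies makes it rotate uniformly.

\subsection*{B. Reduced equations}

From here on we assume the hypotheses of Theorem~\ref{stable}. We measure time in units of $1/S$, and $H$ and $\tilde\omega$ in units of $S$. Put
\[
\delta=1/S,\qquad\mu=\delta^{2n-1},\qquad\tilde K=K/S .
\]
On the OA manifold, $z(\omega,t)$ is analytic and bounded by one in the upper half-plane, and
\begin{equation}
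\dot z=i(\tilde\omega+\delta\omega)z+H-H^*z^2 .
\label{OA}
\end{equation}
Let $P(\omega)$ be the monic polynomial whose roots are the poles of $g$ in that half-plane, with multiplicities. By the residue theorem, $Z=\ell(z)\equiv2\pi i\sum\operatorname{Res}(gz)$, summed over these poles. This depends only on the class of $z$ in the finite-dimensional algebra $\mathcal A=\mathbb C[\omega]/(P)$. The OA equations are Eq.~\eqref{OA} read in $\mathcal A$. We have $\ell(1)=1$, and $\ell(\omega)=\langle\omega\rangle=0$ because $n\ge2$.

Write $z=Z(1+y)$ with $y\in\ker\ell$, and let $\rho=|Z|^2$, $p=H/Z$ and $\Pi u=u-\ell(u)$. Then Eq.~\eqref{OA} becomes
\begin{align}
\dot Z/Z&=i\tilde\omega+G,& G&=p-p^*\rho\,[1+\ell(y^2)]+i\delta\,\ell(\omega y),\label{G}\\
\dot y&=Y,& Y&=-(2p^*\rho+G)y+i\delta\omega+i\delta\,\Pi(\omega y)-p^*\rho\,\Pi(y^2).\label{Y}
\end{align}
Let population 1 be E, and let population 2 be I after the reflection $(\theta,\omega)\to(-\theta,-\omega)$, so that $Z_2=Z_I^*$. Modulo rotation the system is
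\begin{equation}
\dot\rho_j=2\rho_j\re G_j,\qquad
\dot\Phi=\tilde\omega_E-\tilde\omega_I+\im(G_1+G_2),\qquad
\dot y_j=Y_j,\qquad
p_j=-\frac i2+\frac{i\tilde K}2\sqrt{\frac{\rho_{3-j}}{\rho_j}}\,e^{-i\Phi}.
\label{red}
\end{equation}
It is symmetric under the exchange $1\leftrightarrow2$.

\subsection*{C. Existence}

We work near $\rho=R^2$, $p=-i/2$, $\delta=0$, and put $\nu=(1-\rho)/2$. For $\delta=0$, $y=0$ solves $Y=0$, and $\partial_yY=i\nu$ at $p=-i/2$. By the implicit function theorem, $Y=0$ has a real-analytic solution $\hat y(\rho,p,\delta)=O(\delta)$. At $p=-i/2$ it equals $-\delta\omega/\nu+O(\delta^2)$. Substituting $\hat y$ in Eq.~\eqref{G} gives $\hat G=p-p^*\rho+O(\delta^2)$. A second use of the implicit function theorem yields
\begin{equation}
\re\hat G=U\,[\re p-b(\rho,\im p,\delta)],\qquad U=1-\rho+O(\delta^2),\qquad b=O(\delta^2),
\label{factor}
\end{equation}
with $U$ and $b$ analytic.

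The loss $b$ is in fact much smaller, and Eq.~\eqref{semi} determines it. If $\re p=b$, then $z=Z(1+\hat y)$ is a stationary solution of Eq.~\eqref{OA} in $\mathcal A$, with $H=pZ$ and $\tilde\omega=x\equiv-\im\hat G$. For small $\delta>0$ its values at the roots of $P$ lie inside the unit disk. The root of the stationary quadratic in that disk is unique and simple, which also fixes its derivatives in $\omega$. So $z$ is the class of $z_{\rm st}$. Equation~\eqref{semi}, applied to the rescaled density, gives
\[
b=|p|^2\re\frac1p=\frac{\pi|p|^2}{\delta}\int g\Big(\frac{x+2|p|\sqrt\rho\,\tau}{\delta}\Big)\dsc .
\]
Here $x+2|p|\sqrt\rho\,\tau=|\im p|(1+\rho+2\sqrt\rho\,\tau)+O(\delta^2)$, which is bounded away from zero. Hence
\begin{equation}
b=\mu\big[\pi c_g|\im p|^{2-2n}M_n(\sqrt\rho)+O(\delta^2)\big].
\label{b}
\end{equation}
Since $b$ is analytic, so is $b/\mu$, and Eq.~\eqref{b} may be differentiated. Let $b_0(\rho)=\pi c_g4^{n-1}M_n(\sqrt\rho)$ be its leading coefficient at $\im p=-1/2$.

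We need the signs $b_0>0$ and $b_0'\ge0$. The semicircle law is the distribution of one coordinate on the unit sphere of $\mathbb R^4$. Thus $M_n(R)$ is the mean of $|\mathbf u|^{-4n}$ over a sphere of radius $R<1$ centered at a unit vector. This function is subharmonic in $\mathbb R^4\setminus\{0\}$, so its spherical mean increases with $R$.

Now set $\rho_1=\rho_2=R^2$, $\Phi=\Phi_0$ and $y_j=\hat y$. The conditions $\dot\rho_j=0$ reduce to
\[
\tfrac12\tilde K\sin\Phi_0=b\big(R^2,-\tfrac12+\tfrac12\tilde K\cos\Phi_0,\delta\big).
\]
This has an analytic solution $\tilde K=2\mu\,[b_0+O(\delta^2)]/\sin\Phi_0$. The condition $\dot\Phi=0$ then fixes $\tilde\omega_E-\tilde\omega_I=1+R^2+O(\delta^2)$. In the original units $\tilde\omega_E-\tilde\omega_I=\Delta\omega+2(S-K)$, so Eq.~\eqref{cost} follows from Eq.~\eqref{rat}. Locked oscillators have $|\omega|\ge S[(1-R)^2/2+o(1)]$, and their fraction is $O(S^{1-2n})$. This proves Theorem~\ref{stable}(a).

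\subsection*{D. Stability in the OA equations}

We use the variables $\mathbf x=(\rho_1,\rho_2,\Phi)$ and $e_j=y_j-\hat y(\rho_j,p_j,\delta)$. At the equilibrium the Jacobian of Eqs.~\eqref{red} has the block form
\[
\begin{pmatrix}J&J_{12}\\J_{21}&F\end{pmatrix}.
\]
The block $J$ follows from Eqs.~\eqref{red}--\eqref{b}. In the antisymmetric direction $(1,-1,0)$ it has the eigenvalue
\begin{equation}
-2(1-\rho)(b_0+\rho b_0')\mu+o(\mu).
\label{anti}
\end{equation}
On the symmetric plane, with coordinates $(\rho,\Phi)$, it is
\begin{equation}
\begin{pmatrix}
-2\rho(1-\rho)b_0'\,\mu+o(\mu)&\;2\rho(1-\rho)b_0\cot\Phi_0\,\mu+o(\mu)\\[2pt]
-1+o(1)&\;-2(1+\rho)b_0\,\mu+o(\mu)
\end{pmatrix}.
\label{symm}
\end{equation}
For small $\delta$, Eq.~\eqref{anti} is negative, and the matrix \eqref{symm} has negative trace and positive determinant. These three signs survive any perturbation of size $o(\mu)$.

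Next, $J_{12}=O(\delta)$ because $\partial_yG=O(\delta)$ at $\hat y$. Since $Y_j$ vanishes identically at $e_j=0$, we have $J_{21}=-(\partial_{\mathbf x}\hat y)J$. The derivatives of $\hat y$ in $\rho_j$ are $O(\delta)$ and multiply rows of $J$ of size $O(\mu)$. Its derivative in $\Phi$ is $O(\delta\mu)$ and multiplies a bounded row. Hence $J_{21}=O(\delta\mu)$. Finally, differentiating Eq.~\eqref{Y} at $\hat y=-\delta\omega/\nu+O(\delta^2)$ gives
\[
F=i\nu+\delta(1+\rho/\nu)B+O(\delta^2),\qquad Be=i\,\Pi(\omega e),
\]
where $B$ acts on each copy of $\ker\ell$ and the remainder is real-linear.

All eigenvalues of $B$ have negative real part. Indeed, suppose $Be=\lambda e$ with $\re\lambda\ge0$. Then $(\lambda-i\omega)e$ is a constant $a$, and $\lambda-i\omega$ is invertible in $\mathcal A$, so $0=\ell(e)=a\chi(\lambda)$. As $g>0$, we have $\re\chi>0$ on the closed half-plane. Thus $a=0$ and $e=0$. We may therefore choose a Hermitian inner product in which $B$ is strictly dissipative. Multiplication by $i\nu$ is skew in it. So $F$, and any $O(\delta^2)$ perturbation of $F$, is stable for small $\delta>0$.

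At $\delta=0$ the spectra of $J$ and $F$ are $\{0\}$ and $\{\pm i\nu\}$, so the map $L\mapsto FL-LJ$ is invertible. The equation
\[
J_{21}+FL=LJ+LJ_{12}L
\]
then has a unique small solution, and $L=O(\delta\mu)$. By uniqueness it respects the exchange symmetry. The graph of $L$ is invariant under the Jacobian, whose spectrum is thus the union of the spectra of $J+J_{12}L$ and $F-LJ_{12}$. Both corrections are $O(\delta^2\mu)$, and both matrices are stable by the estimates above. This proves Theorem~\ref{stable}(b).

\subsection*{E. Initial states off the OA manifold}

In each population take the OA state $z=a\,z_{\rm st}$, with $a<1$ close to one. It has a bounded density $\tilde f$, and its reduced coordinates are close to the equilibrium. Let $f$ be any pair of initial densities within distance $\eta$ of $\tilde f$ in $L^1(d\theta\,g\,d\omega)$. Evolve $f$ by Eqs.~\eqref{model}, and transport $\tilde f$ with the fields $H_\sigma(t)$ that $f$ generates.

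The two states are carried by the same flow, so their $L^1$ distance is constant, and their order parameters differ by at most $\eta$ for all time. The state $\tilde f$ remains on the OA manifold. It therefore solves the self-consistent OA equations with an error $O(\eta)$ in the fields, uniformly in time. Near an exponentially stable equilibrium, a uniformly small forcing and a small initial displacement produce a uniformly small displacement, as a quadratic Lyapunov function shows~\cite{Kha02}. Taking $1-a$ and $\eta$ small enough proves Theorem~\ref{stable}(c).

\begin{thebibliography}{99}
\bibitem{Kur84} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).
\bibitem{SM91} S. H. Strogatz and R. E. Mirollo, J. Stat. Phys. \textbf{63}, 613 (1991).
\bibitem{MP18} E. Montbri\'o and D. Paz\'o, Phys. Rev. Lett. \textbf{120}, 244101 (2018); arXiv:1806.05279.
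\bibitem{LCT10} L. F. Lafuerza, P. Colet, and R. Toral, Phys. Rev. Lett. \textbf{105}, 084101 (2010).
\bibitem{OW12} O. E. Omel'chenko and M. Wolfrum, Phys. Rev. Lett. \textbf{109}, 164101 (2012).
\bibitem{Die16} H. Dietert, J. Math. Pures Appl. \textbf{105}, 451 (2016); arXiv:1411.3752.
\bibitem{Wil72} J. C. Willems, Arch. Ration. Mech. Anal. \textbf{45}, 321 and 352 (1972).
\bibitem{Kha02} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. (Prentice Hall, Upper Saddle River, 2002), Chaps.~7 and 9.
\bibitem{HSI96} R. Houdr\'e, R. P. Stanley, and M. Ilegems, Phys. Rev. A \textbf{53}, 2711 (1996).
\bibitem{DPF+11} I. Diniz, S. Portolan, R. Ferreira, J. M. G\'erard, P. Bertet, and A. Auff\`eves, Phys. Rev. A \textbf{84}, 063810 (2011); arXiv:1101.1842.
\bibitem{KWM11} Z. Kurucz, J. H. Wesenberg, and K. M{\o}lmer, Phys. Rev. A \textbf{83}, 053852 (2011).
\bibitem{WS93} S. Watanabe and S. H. Strogatz, Phys. Rev. Lett. \textbf{70}, 2391 (1993).
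\bibitem{RP07} M. Rosenblum and A. Pikovsky, Phys. Rev. Lett. \textbf{98}, 064101 (2007).
\bibitem{PPM26} P. Pom\'es, B. Pietras, and E. Montbri\'o, \emph{Synchronization modes in bipartite oscillator networks}, arXiv:2606.20345 (2026).
\bibitem{OA08} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{Dur83} P. L. Duren, \emph{Univalent Functions} (Springer, New York, 1983), Sec.~2.5.
\end{thebibliography}

\end{document}
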